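# Quantum Statistical Models Satisfying the Randomness Condition at Every Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi's randomness condition characterizes the points of a model at which a random measurement attains the Cramér-Rao type bound. We ask which models satisfy it at every point. Our models are connected and real analytic, have $n\ge2$ parameters and constant rank $r$, and span $\mathbb C^d$. The convex ones are the open convex parts of direct sums of sections of Bloch balls, up to a constant block. If $n\ge3$, then $d\le2r$. We always have $n\le 2r$, and for $r\ge2$ equality holds only in a complex or a quaternionic projective model. For even $n\ge4$ we also determine the models with $d=2r$ that satisfy a chirality condition. For $n=4$ they come from the ADHM construction of instantons.

## 1 Introduction

With several parameters, the covariance matrix $V$ of a locally unbiased measurement cannot in general reach the inverse of the SLD Fisher information matrix $J$. One fixes a weight $g>0$ and minimizes $\operatorname{tr}gV$. The infimum is the attainable Cramér-Rao type bound. In every model one can choose an SLD at random and measure it. The best such random measurement gives

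$$\Bigl(\operatorname{tr}\sqrt{J^{-1/2}gJ^{-1/2}}\Bigr)^2. \tag{1}$$

Hayashi proved that (1) is the attainable bound at a state $\rho$ exactly when $X\rho X$ is the same for all SLDs $X$ of norm one. This is the randomness condition. See Ref. 1.

Few families are known to satisfy it at all their points. The first is the spin 1/2 system, solved by Nagaoka, by Hayashi, and by Gill and Massar. See Refs. 1–3. The second consists of the two-parameter coherent models of pure states of Fujiwara and Nagaoka. See Ref. 4. Recently Yamagata proved that (1) is the attainable bound throughout the state space of a spin factor, which is a Bloch ball of arbitrary dimension. See Refs. 5 and 6.

To our knowledge the converse question has not been raised: *which models are random at every point?* These are the models in which random measurements are optimal whatever the unknown state is. At one point the condition is algebraic. Imposed at all points, it becomes a nonlinear differential system, and we show that this system is rigid in several ways.

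In §2 we fix the class of models. They are connected and real analytic, have $n\ge2$ parameters and constant rank $r$, and span $\mathbb C^d$. The statements below concern such models that are random at every point.

In §3 we determine the convex ones. This gives a converse to the theorems of Hayashi and Yamagata. The answer is slightly larger than the class of Bloch balls.

In §4 we prove that $n\ge3$ forces $d\le2r$, although there is no such bound for $n=2$. If moreover $2^{\lfloor n/2\rfloor}>r$, all states of the model lie below one operator of trace at most 2.

In §5 we prepare two lemmas on the motion of the support.

In §6 we determine the models with the largest number of parameters, $n=2r$, for $r\ge2$. One of them has $2d-2$ parameters, whereas a Bloch ball has at most $2\log_2d+1$.

In §7 we determine the models with $d=2r$, for even $n\ge4$ and under a chirality condition. They are deformations of the Bloch sphere by noncommuting matrices.

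We write $A\circ B=(AB+BA)/2$, and $\|\cdot\|_2$ denotes the Hilbert–Schmidt norm.

## 2 Globally random models

**Definition 1.** A *model* $P$ is a connected real analytic submanifold, of dimension $n\ge2$, of the states on $\mathcal H=\mathbb C^d$. We assume that all its states have the same rank $r$ and that their supports span $\mathcal H$.

For $\rho\in P$, let $\Pi$ be the support projection and $K=1-\Pi$. The SLD of a tangent vector $d\rho$ is the Hermitian operator $X$ with $\rho\circ X=d\rho$ and $KXK=0$. It depends analytically on the point, and its norm is given by $\|X\|^2=\operatorname{tr}X\rho X$. Differentiating $K\rho=0$ gives

$$KX\Pi=2K\,d\Pi. \tag{2}$$

**Definition 2.** $P$ is *random at* $\rho$ if there is an operator $S$ such that

$$X\rho X=\|X\|^2S\quad\text{for every SLD }X\text{ at }\rho. \tag{3}$$

It is *globally random* if it is random at every point.

The operator $S$ is a state, and $-S$ is the Lagrange multiplier of Ref. 1. For orthonormal SLDs, (3) reads

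$$X_i\rho X_j+X_j\rho X_i=2\delta_{ij}S. \tag{4}$$

We often use the identity principle: an analytic identity on a nonempty open subset of $P$ holds on all of $P$. Thus a model that is random on an open set is globally random. Likewise, if an open subset of $P$ lies in a compact analytic submanifold, then so does $P$.

A *Clifford system* is a family of Hermitian operators with $\gamma_i\circ\gamma_j=\delta_{ij}$. A system of $q$ operators needs dimension at least $2^{\lfloor q/2\rfloor}$, with equality when it is irreducible. For even $q$ it is a multiple of the unique irreducible system. See Ref. 7. Put $\gamma(x)=\sum x_i\gamma_i$. The states proportional to $1+\gamma(x)$ with $|x|\le1$ form a *Bloch ball*. For $|v|=1$ we put $E_v=(1+\gamma(v))/2$.

The following proposition is an instance of the classical argument of Hurwitz.

**Proposition 1.** *Let $P$ be random at $\rho$. Then $\operatorname{rank}S\le r$ and $n\le2r$. If $\rho S\ne0$, then $2^{\lfloor n/2\rfloor}\le r$.*

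**Proof.** The first assertion is clear from (3). Choose $\xi$ with $\langle\xi|S\xi\rangle=1$. Then $X\mapsto\rho^{1/2}X\xi$ is a real linear isometry into $\operatorname{ran}\rho$, so $n\le2r$.

The operators $Y_i=\rho^{1/2}X_i\rho^{1/2}$ satisfy $Y_i\circ Y_j=\delta_{ij}\,\rho^{1/2}S\rho^{1/2}$. If $\rho S\neq0$, then $\rho^{1/2}S\rho^{1/2}$ has a nonzero eigenvalue. On its eigenspace the $Y_i$ form a Clifford system up to a factor. ∎

## 3 Convex models

**Theorem 1.** *Let the model $P$ be open in an affine space of Hermitian operators, as every convex model is. Then $P$ is globally random if and only if, in suitable affine coordinates with $|\theta|<1$,*

$$\rho_\theta=\sigma_0\oplus\bigoplus_a p_a\Bigl(1+z_a\gamma^a_0+\sqrt{1-z_a^2}\,\sum_{i=1}^n\theta_i\gamma^a_i\Bigr). \tag{5}$$

*Here $\sigma_0>0$ is a constant block, which may be absent, $p_a>0$ and $0\le z_a<1$. The operators $\gamma_0^a,\dots,\gamma_n^a$ form a Clifford system on the $a$-th summand, and $\gamma^a_0$ is not required when $z_a=0$.*

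Each summand is the section of a Bloch ball at height $z_a$. The heights may differ, but all summands reach their boundary spheres together.

**Proof.** First we prove that (5) is random. Consider the operator $1+\gamma(w)$ with $|w|<1$ and the direction $\gamma(y)$. The Clifford relations give

$$X=\gamma(y)-\frac{w\cdot y}{1-|w|^2}\bigl(1-\gamma(w)\bigr),\qquad X\bigl(1+\gamma(w)\bigr)X=\Bigl(|y|^2+\frac{(w\cdot y)^2}{1-|w|^2}\Bigr)\bigl(1-\gamma(w)\bigr).$$

In the $a$-th summand, $w=(z_a,c_a\theta)$ and $y=(0,c_au)$ with $c_a^2=1-z_a^2$. The scalar factor equals

$$c_a^2\Bigl(|u|^2+\frac{(\theta\cdot u)^2}{1-|\theta|^2}\Bigr).$$

Its dependence on $u$ is the same for all $a$, so (3) holds.

Next, let $P$ be globally random. The support is locally constant on an open subset of an affine space, so all states of $P$ are invertible. Let $\Omega$ be the set of all invertible states in the affine hull of $P$. It is bounded and convex, and it is globally random by the identity principle.

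*Step 1: $\Omega$ is a ball.* By Lemma 1 below, each $\sigma\in\partial\Omega$ has a supporting hyperplane whose directions $D$ satisfy $\Pi D\Pi=0$, and hence $\operatorname{tr}\sigma D=0$. Since $n\ge2$, the boundary $\partial\Omega$ is a connected Lipschitz hypersurface. At almost every point it has a tangent hyperplane, which is then the only supporting one. So the function $\operatorname{tr}\sigma^2$ has derivative zero almost everywhere on $\partial\Omega$, and it is constant there. Hence $\Omega$ is a ball for the norm $\|\cdot\|_2$.

Write $\rho_\theta=\tau+D_\theta$ with $|\theta|<1$, where $\tau>0$ is the centre and $\theta\mapsto D_\theta$ is a multiple of a linear isometry.

*Step 2: the algebraic structure.* Let $u,v$ be orthonormal. Then $D_u$ is tangent to $\partial\Omega$ at $\rho_v$ and at $\rho_{-v}$. Lemma 1 gives $(\tau\pm D_v)D_u(\tau\pm D_v)=0$, that is,

$$\tau D_uD_v+D_vD_u\tau=0,\qquad \tau D_u\tau+D_vD_uD_v=0. \tag{6}$$

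Exchange $u$ and $v$ in the first equation and add. We obtain $\tau\circ(D_u\circ D_v)=0$, so $D_u\circ D_v=0$. The pair $(u\pm v)/\sqrt2$ then gives $D_u^2=D_v^2$. Hence, for an orthonormal basis, $D_i\circ D_j=\delta_{ij}R^2$ with some $R\ge0$ commuting with all $D_i$.

Now the first equation in (6) says that $\tau$ commutes with $D_1D_2$. Since $(D_1D_2)^2=-R^4$, it commutes with $R$. The kernel of $R$ therefore splits off and carries the constant block $\sigma_0$.

On $\operatorname{ran}R$ the operators $\gamma_i=R^{-1}D_i$ form a Clifford system. The second equation in (6) becomes

$$\gamma_i\tau\gamma_i=R^2\tau^{-1}=:\tau'.$$

Put $\tau_\pm=(\tau\pm\tau')/2$. The operators $\tau_+,\tau_-,R$ commute with each other, and $\tau_+^2-\tau_-^2=R^2$. Each $\gamma_i$ commutes with $\tau_+$ and anticommutes with $\tau_-$. On a joint eigenspace of $\tau_+$ and $R$ we can thus write

$$\tau_+=p,\qquad \tau_-=pz\gamma_0,\qquad R=p\sqrt{1-z^2}.$$

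This is (5). ∎

**Lemma 1.** *Let $\Omega$ be as above, and let $\sigma\in\partial\Omega$ have support projection $\Pi=1-K$. The directions $D$ of the affine hull with $\operatorname{tr}KD=0$ form a supporting hyperplane at $\sigma$, and they satisfy $\Pi D\Pi=0$.*

**Proof.** The function $\operatorname{tr}K\rho$ vanishes at $\sigma$ and is positive on $\Omega$. This proves the first assertion.

Fix $\rho_*\in\Omega$, and put $D_*=\rho_*-\sigma$ and $\rho_\varepsilon=\sigma+\varepsilon D_*$. The operator $A=K\rho_*K$ is invertible on $\operatorname{ran}K$. Let $X_\varepsilon$ be the SLD of a direction $D$ at $\rho_\varepsilon$. It is rational in $\varepsilon$, and it is $O(1/\varepsilon)$ because $\rho_\varepsilon\ge\varepsilon\rho_*$. Hence $X_\varepsilon=\varepsilon^{-1}X_-+X_0+O(\varepsilon)$, where

$$\sigma\circ X_-=0,\qquad \sigma\circ X_0+D_*\circ X_-=D.$$

It follows that $X_-=KX_-K$ and $A\circ X_-=KDK$. For the SLD $Y_\varepsilon$ of $D_*$ this gives $Y_-=K$. Therefore

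$$\varepsilon\,Y_\varepsilon\rho_\varepsilon Y_\varepsilon\to A,\qquad \varepsilon\,(X_\varepsilon\rho_\varepsilon Y_\varepsilon+Y_\varepsilon\rho_\varepsilon X_\varepsilon)\to2KDK.$$

By (3), both left sides are multiples of $S_\varepsilon$. So $S_\varepsilon\to A/\operatorname{tr}A$, and $KDK$ is a multiple of $A$.

If $\operatorname{tr}KD=0$, then $KDK=0$ and $X_-=0$. Passing to the limit in (3), we see that $X_0\sigma X_0$ is a multiple of $A$. Thus $\Pi X_0\sigma X_0\Pi=0$, which gives $\Pi X_0\Pi=0$. Finally $\Pi D\Pi=\sigma\circ(\Pi X_0\Pi)=0$. ∎

Convexity cannot be dropped, even for invertible states. Take an irreducible Clifford system and positive definite matrices $A\ne B$, scaled so that

$$\rho_v=E_v\otimes A+E_{-v}\otimes B$$

has trace one. Let $Z$ solve $BZ+ZA=A-B$. In a direction $u\perp v$ the SLD is $X=\gamma(u)E_v\otimes Z+E_v\gamma(u)\otimes Z^*$, and

$$X\rho_vX=|u|^2\bigl(E_{-v}\otimes ZAZ^*+E_v\otimes Z^*BZ\bigr).$$

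So this sphere is globally random. If $A+B$ and $(A-B)^2$ generate all $3\times3$ matrices, the model is irreducible and $d$ is not a power of two. It then lies in no direct sum of Bloch balls.

## 4 Dimension of the Hilbert space

Every complex curve of pure states is globally random. Indeed $X\rho X=4|\psi'\rangle\langle\psi'|$, where the derivative $\psi'\perp\psi$ ranges over a complex line. The spin coherent states therefore give examples with $n=2$, $r=1$ and arbitrary $d$. This freedom disappears with a third parameter.

**Theorem 2.** *Let $P$ be globally random with $n\ge3$. Then $\operatorname{ran}\rho+\operatorname{ran}S=\mathcal H$ on a dense open subset of $P$. In particular, $d\le2r$.*

**Proof.** The rank of $\rho+S$ is maximal on a dense open set. There $\ker\rho\cap\ker S$ is locally constant by Lemma 2 below. A vector in this space is annihilated by an open set of states, and hence by all states of $P$. So it is zero. The last assertion follows from $\operatorname{rank}S\le r$. ∎

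**Lemma 2.** *Let $\rho\ge0$ and $S\ge0$ be smooth families of operators on a connected open subset of $\mathbb R^n$, $n\ge3$. Suppose that*

$$\partial_i\rho=\rho\circ X_i,\qquad X_i\rho X_j+X_j\rho X_i=2J_{ij}S,$$

*with Hermitian $X_i$ and a positive definite matrix $J$. If $\mathcal N=\ker\rho\cap\ker S$ has constant dimension, then $\mathcal N$ is constant.*

**Proof.** Let $\xi$ be a smooth local section of $\mathcal N$, and put $\eta_j=\partial_j\xi$. It suffices to show that $\eta_j\in\mathcal N$.

From $S\xi=0$ we get $\rho X_i\xi=0$, and so $(\partial_i\rho)\xi=0$. Differentiating $\rho\xi=0$ now gives $\rho\eta_j=0$. Differentiating $(\partial_i\rho)\xi=0$ gives

$$\tfrac12\rho X_i\eta_j=(\partial_i\rho)\eta_j=-(\partial_i\partial_j\rho)\xi.$$

Hence the vectors $b_{ij}=\rho^{1/2}X_i\eta_j$ are symmetric in $i,j$.

Choose coordinates with $J_{ij}=\delta_{ij}$ at the point considered. Then $\|b_{ij}\|^2=\langle\eta_j|S\eta_j\rangle$. By symmetry this is a number $c$ independent of $i$ and $j$. For $i\ne j$,

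$$\langle b_{ii}|b_{jj}\rangle=\langle\eta_i|X_i\rho X_j\eta_j\rangle=-\langle\eta_i|X_j\rho X_i\eta_j\rangle=-\langle b_{ji}|b_{ij}\rangle=-c.$$

Therefore $0\le\|\sum_ib_{ii}\|^2=n(2-n)c$. So $c=0$ and $S\eta_j=0$. ∎

This is the mechanism that makes the twistor equation rigid above dimension two. See Ref. 8.

When $\rho$ and $S$ are orthogonal, the conclusion holds for each eigenspace of $\rho$ separately.

**Theorem 3.** *Let $P$ be globally random with $n\ge3$, and suppose that $\rho S=0$ on $P$. (This is automatic if $2^{\lfloor n/2\rfloor}>r$.) Then there are a fixed orthogonal decomposition $\mathcal H=\bigoplus_a\mathcal H_a$ and constants $\lambda_a>0$ such that every $\rho\in P$ has the form*

$$\rho=\bigoplus_a\lambda_a\Pi_a.$$

*Here $\Pi_a$ is a projection on $\mathcal H_a$ with $\dim\mathcal H_a\le2\operatorname{rank}\Pi_a$. Moreover $X=2\,d\Pi$, and $X\Pi_aX=\|X\|^2S_a$ with $S_a$ independent of the SLD $X$.*

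**Proof.** From $\rho S=0$ and (3) we get $\Pi X\Pi=0$. So $X=2\,d\Pi$ by (2), and $\Pi\,d\rho\,\Pi=0$.

We work on a connected open set where the spectral decomposition $\rho=\sum\lambda_a\Pi_a$, with distinct $\lambda_a>0$, is smooth. Differentiate $\rho\Pi_b=\lambda_b\Pi_b$, and multiply on the left by $\Pi_b$, by $\Pi_a$ with $a\ne b$, and by $K$. We obtain

$$d\lambda_b=0,\qquad \Pi_a\,d\Pi_b=0,\qquad 2K\,d\Pi_b=X\Pi_b.$$

Hence $\partial_i\Pi_b=\Pi_b\circ X_i$. Differentiating $\Pi_a\partial_j\Pi_b=0$ gives

$$\Pi_aX_iX_j\Pi_b=4\,\partial_i\Pi_a\,\partial_j\Pi_b=-4\,\Pi_a\partial_i\partial_j\Pi_b\qquad(a\ne b). \tag{7}$$

Fix a point, an index $a$ and orthonormal SLDs. Put

$$A_i=X_i\rho^{1/2}\Pi_a,\qquad A_i'=X_i\rho^{1/2}(\Pi-\Pi_a),\qquad h_{ij}=A_i^*A_j'.$$

By (7), $h_{ij}=h_{ji}$. Define

$$U_{ij}=\tfrac12(A_iA_j^*+A_jA_i^*)-\tfrac1n\delta_{ij}\sum_kA_kA_k^*,$$

and define $U'_{ij}$ from the $A_i'$ in the same way. Equation (4) says that $U'_{ij}=-U_{ij}$. Using $\operatorname{tr}(A_iA_j^*A_k'A_l'^*)=\operatorname{tr}(h_{jk}h_{il}^*)$ and the symmetry of $h$, we find

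$$-\sum_{i,j}\|U_{ij}\|_2^2=\sum_{i,j}\operatorname{tr}U_{ij}U_{ij}'=\Bigl(\frac12-\frac1n\Bigr)\sum_{i,j}\|h_{ij}\|_2^2+\frac12\Bigl\|\sum_ih_{ii}\Bigr\|_2^2.$$

As $n\ge3$, both $U$ and $h$ vanish.

The equation $U=0$ gives $X\Pi_aX=\|X\|^2S_a$. The equation $h=0$ gives $S_aS_b=0$ for $a\ne b$. Also $\operatorname{ran}S_a\subset\ker\rho$ and $\operatorname{rank}S_a\le\operatorname{rank}\Pi_a$. So the spaces $\mathcal H_a=\operatorname{ran}\Pi_a\oplus\operatorname{ran}S_a$ are mutually orthogonal and satisfy the dimension bound. By Lemma 2, applied to $\Pi_a$ and $S_a$, they are constant on a smaller open set.

By the identity principle their sum is $\mathcal H$, and all the identities extend to $P$. ∎

**Corollary 1.** *Under the assumptions of Theorem 3 there is an operator $\Lambda$ with $\operatorname{tr}\Lambda\le2$ such that $\rho=\Lambda\Pi\le\Lambda$ for all $\rho\in P$. Hence no measurement identifies one of $N$ equiprobable states of $P$ with probability above $2/N$.*

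**Proof.** Let $\Lambda$ equal $\lambda_a$ on $\mathcal H_a$. For a measurement $\{M_j\}$ we have $\sum_j\operatorname{tr}\rho_jM_j\le\operatorname{tr}\Lambda\le2$. ∎

So these models obey the same bound on distinguishability as a spin 1/2 system.

## 5 Motion of the support

The tangent space of the Grassmannian at a subspace $\mathcal R$ is $\operatorname{Hom}(\mathcal R,\mathcal H/\mathcal R)$. Let $\mathcal T$ be a real vector space of matrices. A real subspace of this tangent space has *type* $\mathcal T$ if it equals $\mathcal T$ in suitable bases, which need not be orthonormal. We need two types.

*Quaternionic type.* Equip each $\mathbb C^{2j}$ with the standard antiunitary operator $\Theta$, $\Theta^2=-1$. Call a matrix quaternionic if it commutes with $\Theta$. Let $\mathcal T$ consist of the quaternionic $2\times2l$ matrices, $l\ge1$. Their graphs are $\Theta$-invariant subspaces of $\mathbb C^{2l+2}$.

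*Spinor type.* Let $n\ge4$ be even, and let $\gamma_0,\dots,\gamma_n$ be an irreducible Clifford system on $\Sigma=\mathbb C^{2^{n/2}}$. The product $\gamma_0\cdots\gamma_n$ is a scalar. Let $\Sigma_\pm$ be the eigenspaces of $\gamma_0$. The products $\gamma_i\gamma_j$ with $i,j\ge1$ act irreducibly on each of them. Let $\mathcal T$ consist of the maps

$$\sum_{i=1}^nx_i\gamma_i\otimes1:\ \Sigma_+\otimes\mathbb C^k\to\Sigma_-\otimes\mathbb C^k,\qquad x\in\mathbb R^n.$$

The graph of this map is the range of $E_v\otimes1$, where $v=(1-|x|^2,2x)/(1+|x|^2)$.

**Lemma 3.** *Let $\mathcal T$ be one of these spaces. Suppose that all tangent spaces of a real analytic submanifold of the Grassmannian have type $\mathcal T$. Then, near each of its points, the submanifold is an open part of $\{G(\operatorname{graph}x):x\in\mathcal T\}$ for some invertible linear map $G$.*

The proof is given in Appendix A. The next lemma shows how the randomness condition restricts $G$.

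**Lemma 4.** *Let $E$ be a smooth family of projections and $G$ an invertible map. Let $\Pi$ be the projection onto $G(\operatorname{ran}E)$. Put $H=G^*G$, and let $F$ be the inverse of $EHE$ on $\operatorname{ran}E$, extended by zero. Then $\Pi=GFG^*$. The operators $d\Pi\,\Pi\,d\Pi$ of the various directions at a point are proportional if and only if the operators $dE\,F\,dE$ are.*

**Proof.** The operator $GFG^*$ is a Hermitian idempotent with the required range. Differentiating $\Pi GE=GE$ gives

$$d\Pi\,GE=KG\,dE,\qquad d\Pi\,\Pi\,d\Pi=KG\,(dE\,F\,dE)\,G^*K. \tag{8}$$

The operator $dE\,F\,dE$ is supported on $\ker E$, and $KG$ is injective on $\ker E$. ∎

## 6 Projective models

Let $P_{\mathbb C}$ consist of the states $\Pi/r$, where $\Pi$ runs over the projections of rank $r$ on $\mathbb C^{r+1}$. For even $r$, let $P_{\mathbb H}$ consist of the states $\Pi/r$, where $\Pi$ runs over the quaternionic projections of rank $r$ on $\mathbb C^{r+2}$. These are the projective spaces $\mathbb{CP}^r$ and $\mathbb{HP}^{r/2}$. Both have dimension $2r$.

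**Theorem 4.** *Let $r\ge2$. A model with $n=2r$ is globally random if and only if it is unitarily equivalent to an open subset of $P_{\mathbb C}$ or $P_{\mathbb H}$.*

**Proof.** In both models the SLDs have the block form

$$X=\begin{pmatrix}0&u^*\\u&0\end{pmatrix},$$

where $u$ is a complex row or a quaternionic $2\times r$ matrix. In both cases $uu^*$ is a scalar. So $X\rho X$ is a multiple of $K$, and (3) holds.

Conversely, let $P$ be globally random with $n=2r$. Since $2^r>r$, Theorem 3 applies. Some $S_a$ is nonzero, and the argument of Proposition 1 gives $n\le2\operatorname{rank}\Pi_a$. Hence $\Pi_a=\Pi$ and $\rho=\Pi/r$. By Theorem 2 we may work on an open set where $\operatorname{ran}S=\ker\rho$. Put $s=d-r\ge1$. If $s=1$, then $P\subset P_{\mathbb C}$. Assume that $s\ge2$.

*Step 1: the tangent spaces.* Choose a basis $\xi_1,\dots,\xi_s$ of $\ker\rho$ with $\langle\xi_a|S\xi_b\rangle=\delta_{ab}$. Each map $\alpha_a:X\mapsto\rho^{1/2}X\xi_a$ is a real linear isometry onto $\operatorname{ran}\rho$. By (3), the maps $\Theta_a=\alpha_a\alpha_1^{-1}$ satisfy

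$$\langle\Theta_ay|\Theta_by\rangle=0\qquad(a\ne b).$$

For $a\ge2$, replace $y$ by $e^{it}y$ in $\langle y|\Theta_ay\rangle=0$ and average over $t$. This shows that the complex linear part of $\Theta_a$ vanishes. So $\Theta_a$ is antiunitary.

If $s\ge3$, the unitary operator $\Theta_2^{-1}\Theta_3$ would have zero quadratic form, which is impossible. Thus $s=2$. (This is the known fact that a complex orthogonal design of rate one has at most two columns. See Ref. 9.)

Polarizing $\langle y|\Theta_2y\rangle=0$ gives $\Theta_2^2=-1$. The restrictions of $\rho^{1/2}X$ to $\ker\rho$ are thus the matrices with columns $y$ and $\Theta_2y$, that is, the quaternionic $r\times2$ matrices. Taking adjoints and using (2), we see that the tangent spaces of the family of supports have quaternionic type.

*Step 2: integration.* By Lemma 3 the supports are locally $G(\operatorname{ran}E)$, where $E$ runs over an open set of quaternionic projections of rank $r$. By Lemma 4, the $2\times2$ matrices $uFu^*$ are proportional for all quaternionic maps $u:\operatorname{ran}E\to\ker E$. We may replace $u$ by $qu$ with $q\in SU(2)$, so these matrices are scalars.

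Comparing their diagonal entries gives $\langle y|Fy\rangle=\langle\Theta y|F\Theta y\rangle$ for all $y\in\operatorname{ran}E$. Hence $F$ and $EHE$ commute with $\Theta$. The ranges of these projections $E$ cover an open subset of $\mathbb C^{r+2}$, so $H$ commutes with $\Theta$.

Write $G=WH^{1/2}$ with $W$ unitary. Then the supports are images under $W$ of $\Theta$-invariant subspaces. By the identity principle, $P\subset WP_{\mathbb H}W^*$. ∎

**Corollary 2.** *For $d\ge3$, a globally random model has at most $2d-2$ parameters. Equality holds exactly for the connected open subsets of $P_{\mathbb C}$.*

**Proof.** If $r=d$, Proposition 1 gives $n\le2\lfloor\log_2d\rfloor+1<2d-2$. If $r<d$, it gives $n\le2r\le2d-2$, and Theorem 4 settles the case of equality. ∎

## 7 Spherical models

Next we consider equality in the bound $d\le2r$. Let $n\ge4$ be even, and let $\gamma_0,\dots,\gamma_n$ act irreducibly on $\Sigma$. Choose Hermitian $k\times k$ matrices $L_0,\dots,L_n$ such that

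$$H=1+\sum_{i=0}^n\gamma_i\otimes L_i>0. \tag{9}$$

Choose $\Lambda_0>0$ commuting with all $L_i$ and satisfying $2^{n/2-1}\operatorname{tr}\Lambda_0=1$. For $v\in S^n$ put $\ell(v)=1+\sum v_iL_i$. Since $E_v\gamma_iE_v=v_iE_v$, we have

$$(E_v\otimes1)H(E_v\otimes1)=E_v\otimes\ell(v). \tag{10}$$

In particular $\ell(v)>0$.

**Definition 3.** The *spherical model* with these data consists of the states

$$\rho_v=(1\otimes\Lambda_0)\Pi_v,\qquad \Pi_v=H^{1/2}\bigl(E_v\otimes\ell(v)^{-1}\bigr)H^{1/2},\qquad v\in S^n. \tag{11}$$

By Lemma 4, $\Pi_v$ is the projection onto $H^{1/2}\operatorname{ran}(E_v\otimes1)$. So $d=2r$. For $k=1$ and $L_i=0$ we recover the Bloch sphere.

Any submodel that spans a larger Bloch sphere also has $d=2r$. A classification therefore needs a further condition. Suppose that $P$ is random at $\rho$, that $n$ is even, and that $\operatorname{rank}S=r$. For orthonormal SLDs put

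$$B_i=\rho^{1/2}X_iS^{-1/2}:\operatorname{ran}S\to\operatorname{ran}\rho,\qquad \Gamma_i=\begin{pmatrix}0&B_i\\B_i^*&0\end{pmatrix}.$$

By (3), $\sum x_iB_i$ is unitary whenever $|x|=1$. So the $\Gamma_i$ form a Clifford system on the external direct sum $\operatorname{ran}\rho\oplus\operatorname{ran}S$.

**Definition 4.** In this situation $P$ is *chiral at* $\rho$ if $B_1B_2^*\cdots B_{n-1}B_n^*$ is a scalar.

This means that $\Gamma_1\cdots\Gamma_n$ is a multiple of $\operatorname{diag}(1,-1)$, so it does not depend on the basis. The product has square $\pm1$. Hence, in a globally random model, chirality at one point implies chirality at all nearby points.

**Theorem 5.** *Let $n\ge4$ be even. The following conditions on a model $P$ are equivalent.*

1. *$P$ is globally random, has $d=2r$, and is chiral at some point.*
2. *$P$ is unitarily equivalent to an open subset of a spherical model.*

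**Proof.** First we prove (2) ⇒ (1). The operator $1\otimes\Lambda_0$ commutes with all $\Pi_v$. So $X=2\,d\Pi$ and $X\rho X=4(1\otimes\Lambda_0)\,d\Pi\,\Pi\,d\Pi$. In Lemma 4 we have $F=E_v\otimes\ell(v)^{-1}$. In a direction $u\perp v$,

$$dE\,F\,dE=\tfrac14|u|^2\,E_{-v}\otimes\ell(v)^{-1}.$$

Thus the model is random, $\operatorname{rank}S=r$, and $\|X\|$ is proportional to $|u|$.

By (8), $B_i^*=A(\gamma(u_i)\otimes1)A'$ for an orthonormal basis $u_1,\dots,u_n$ of $v^\perp$. Here $\gamma(u_i)$ is restricted to $\operatorname{ran}E_v$, and $A,A'$ are invertible maps independent of $i$. Since $B_i=(B_i^*)^{-1}$, the product in Definition 4 is similar to the restriction of $\gamma(u_1)\cdots\gamma(u_n)\otimes1$. This restriction is a scalar, because $\gamma(u_1)\cdots\gamma(u_n)$ is a multiple of $\gamma(v)$.

Next we prove (1) ⇒ (2). We work on an open set where $P$ is chiral and $\operatorname{ran}\rho+\operatorname{ran}S=\mathcal H$.

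*Step 1: $\rho S=0$.* Put $C=\rho^{1/2}S^{1/2}$. The operator $CB_i^*=\rho^{1/2}X_i\rho^{1/2}$ is Hermitian. So is its unitary conjugate $B_i^*C$. Therefore

$$\Xi=\begin{pmatrix}0&C\\-C^*&0\end{pmatrix}$$

anticommutes with every $\Gamma_i$. As $n$ is even, $\Xi$ commutes with $\Gamma_1\cdots\Gamma_n$, and hence with $\operatorname{diag}(1,-1)$. So $C=0$. By the identity principle, $\rho S=0$ on $P$.

By Theorem 3, $\rho=\Lambda\Pi$ with a constant $\Lambda>0$ commuting with $\Pi$. Moreover, the operators $d\Pi\,\Pi\,d\Pi$ at each point are proportional.

*Step 2: the supports.* The system $(\Gamma_i)$ is a multiple of the irreducible one. Chirality identifies $\operatorname{ran}\rho$ and $\operatorname{ran}S$ with $\Sigma_+\otimes\mathbb C^k$ and $\Sigma_-\otimes\mathbb C^k$, after changing the sign of $X_1$ if necessary. By (2), the tangent vectors of the family of supports are the real combinations of $S^{1/2}B_i^*\rho^{-1/2}$. So the tangent spaces have spinor type. By Lemma 3 the supports are $G\operatorname{ran}(E_v\otimes1)$, for $v$ in an open set.

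*Step 3: the form of $H=G^*G$.* By Lemma 4, the operators $(\gamma(u)\otimes1)F(\gamma(u)\otimes1)$ are proportional for all unit vectors $u\perp v$. They have the same trace, so they are equal. Hence $F$ commutes with all products $\gamma(u)\gamma(u')\otimes1$ with $u,u'\perp v$. These products act irreducibly on $\operatorname{ran}E_v$. So (10) holds for some matrix $\ell(v)$, first on an open set and then on all of $S^n$.

Let $h\in\operatorname{End}\Sigma$ be one of the $k^2$ blocks of $H$. Subtract from $h$ its orthogonal projection onto the span of $1,\gamma_0,\dots,\gamma_n$. The remainder $h'$ has $\operatorname{tr}h'E_v=0$, and $E_vh'E_v$ is a multiple of $E_v$. Hence $E_vh'E_v=0$ for all $v$. Using $v$ and $-v$, we see that $h'$ anticommutes with each $\gamma_i$. The product of these $n+1$ operators is a scalar and $n+1$ is odd, so $h'=0$.

Thus $H=1\otimes L+\sum\gamma_i\otimes L_i$, and the partial trace shows that $L>0$. Replacing $G$ by $G(1\otimes L^{-1/2})$ does not change the supports and gives (9). After a unitary transformation we have $G=H^{1/2}$, and so $\Pi=\Pi_v$.

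*Step 4: the weights.* The operator $\Lambda$ commutes with $\Pi_v$ for an open set of $v$, and hence for all $v$. So $H^{-1/2}\Lambda H^{1/2}$ preserves both eigenspaces of every $\gamma(v)\otimes1$. It therefore equals $1\otimes\Lambda_0$ for some $\Lambda_0$. The operator $H(1\otimes\Lambda_0)=H^{1/2}\Lambda H^{1/2}$ is Hermitian, so $\Lambda_0$ and all $L_i\Lambda_0$ are Hermitian. Hence $\Lambda_0$ commutes with the $L_i$, and $\Lambda=1\otimes\Lambda_0$.

An open subset of $P$ thus lies in the model (11), and so does $P$. ∎

By Step 4, a spherical model is irreducible when the $L_i$ generate all $k\times k$ matrices. For $k=3$ its dimension $d$ is not a power of two. Such a model lies in no direct sum of Bloch balls, and yet its attainable bound is (1) at every point.

For $n=4$ the elements of the spinor type are quaternions. The support is the range of the $4k\times2k$ matrix $\Delta(x)=G\binom1x$. Equation (10) says that $\Delta(x)^*\Delta(x)$ commutes with the quaternions. This is the equation of Atiyah, Drinfeld, Hitchin and Manin, and the kernels of the states form an instanton bundle of rank $2k$ and charge $k$. See Ref. 10, and Ref. 11 for an analogous construction in dimension eight. Here the equation arises from the optimality of random measurements.

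## 8 Conclusions

For analytic models of constant rank, we have determined the globally random ones in three cases: convex models, models with $n=2r\ge4$, and chiral models with $d=2r$ and even $n\ge4$. We have also shown that $d\le2r$ whenever $n\ge3$.

We have not obtained a list of all globally random models. In particular, we do not know whether a globally random model of invertible states on $\mathbb C^{2^k}$ with $2k+1$ parameters must lie in a Bloch ball. Nor do we know whether the bound $2/N$ of Corollary 1 holds for $n\ge3$ without the assumption $\rho S=0$.

## Appendix A Proof of Lemma 3

We first solve the linearized problem.

**Lemma 5.** *Let $\mathcal T$ be a space of $s\times r$ matrices of quaternionic or spinor type. Let $f$ be a polynomial map from $\mathcal T$ to the complex $s\times r$ matrices. Suppose that for every $x$ there are matrices $\alpha(x),\beta(x)$ with*

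$$df_x(u)=\alpha(x)u+u\beta(x)\qquad(u\in\mathcal T). \tag{12}$$

*Then $f(x)=C_0+\alpha_0x+x\beta_0+xCx$ with constant matrices $C_0,\alpha_0,\beta_0,C$.*

**Proof.** All maps of the stated form satisfy (12).

*Quaternionic type.* This case is classical (see Ref. 12), and we give a direct argument. The space $\mathcal T$ is a real form of the space of all $2\times2l$ matrices. So $f$ extends to a holomorphic polynomial satisfying (12). With $\partial_{bj}=\partial/\partial x_{bj}$, this reads

$$\partial_{bj}f_{ai}=\alpha_{ab}\delta_{ij}+\delta_{ab}\beta_{ji}.$$

Let $a\ne b$ and $i\ne j$. Then

$$\partial_{bj}f_{ai}=0,\qquad\alpha_{ab}=\partial_{bi}f_{ai},\qquad\beta_{ji}=\partial_{aj}f_{ai},$$

$$\partial_{ai}f_{ai}+\partial_{bj}f_{bj}=\partial_{aj}f_{aj}+\partial_{bi}f_{bi}.$$

By the first line, $\alpha_{ab}$ depends only on row $a$ of $x$, and $\beta_{ji}$ only on column $i$. So $\kappa=\partial_{aj}\alpha_{ab}=\partial_{bi}\beta_{ji}$ depends only on $x_{ai}$. Applying $\partial_{bj}$ to the second line gives $\partial_{bj}^2f_{bj}=2\kappa$. The left side does not depend on $x_{ai}$. Hence $\kappa$ is a constant $C_{jb}$.

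After subtracting $xCx$ from $f$, we have $\kappa=0$ for all indices. Then $\alpha_{ab}$ and $\beta_{ji}$ are constant, and $\partial_{bj}^2f_{bj}=0$. So all second derivatives of $f$ vanish, and (12) gives the stated form.

*Spinor type.* By taking blocks we may assume that $k=1$. We use the following theorem. For $n\ge3$ and $1\le p\le n-1$, call a $p$-form $\omega$ on $\mathbb R^n$ *conformal Killing* if there are forms $a,b$ with

$$\partial_u\omega=u\wedge a+\iota_ub\quad\text{for all }u\in\mathbb R^n.$$

The space of these forms has dimension at most $\binom{n+2}{p+1}$. See Refs. 13 and 14.

Let $\mathcal F_\pm$ be the space of polynomial solutions of (12) with values in $\operatorname{Hom}(\Sigma_\pm,\Sigma_\mp)$. The sum of these two matrix spaces is the odd part of the complex Clifford algebra of $\mathbb R^n$. We identify it with the forms of odd degree. In each degree, left and right multiplication by $\gamma(u)$ have the form $\pm u\wedge\pm\iota_u$. So every homogeneous-degree component of a solution is conformal Killing. As $n$ is even,

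$$\dim\mathcal F_++\dim\mathcal F_-\le\sum_{p=1,3,\dots,n-1}\binom{n+2}{p+1}=2^{n+1}-2.$$

On the other hand, each of $C_0,\alpha_0,\beta_0,C$ has $2^{n-2}$ entries. By the irreducibility of $\Sigma_\pm$, the identity $\alpha_0x+x\beta_0=0$ on $\mathcal T$ forces $\alpha_0$ and $-\beta_0$ to be the same scalar. The map $xCx$ determines $C$, since $x\neq0$ is invertible. So the stated solutions span a space of dimension $2^n-1$ in each of $\mathcal F_\pm$. They therefore exhaust both spaces. ∎

**Proof of Lemma 3.** After a linear change of coordinates, the submanifold consists locally of the graphs of the matrices

$$Z=x+f(x),\qquad x\in\mathcal T.$$

Here $f(x)=O(|x|^2)$ is analytic, with values in the orthogonal complement $\mathcal T^\perp$ for the real Hilbert–Schmidt product. The tangent space at $x$ is the graph of $df_x$. By assumption it lies in the orbit

$$\mathcal O=\{A\mathcal TB: A,B\text{ invertible}\}.$$

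As an orbit of a real algebraic action, $\mathcal O$ is an embedded submanifold of the real Grassmannian. Its tangent space at $\mathcal T$ consists of the $\mathcal T^\perp$-components of the maps $u\mapsto\alpha u+u\beta$.

The $\mathcal T$-component of such a map again has the form $u\mapsto\alpha'u+u\beta'$. For the quaternionic type, $\mathcal T^\perp=i\mathcal T$, and $\alpha',\beta'$ are the quaternionic parts of $\alpha,\beta$. For the spinor type, $\operatorname{Re}\operatorname{tr}u^*(\alpha u+u\beta)$ is a constant multiple of $|u|^2$. So the $\mathcal T$-component is a scalar plus a skew map, and a skew map is the commutator with a combination of the $\gamma_i\gamma_j$. In both cases, therefore, the tangent vectors of $\mathcal O$ themselves have the form $u\mapsto\alpha u+u\beta$.

Suppose that $f\ne0$, and let $f_m$ be its nonzero homogeneous term of lowest degree. The curve

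$$t\mapsto df_{tx}=t^{m-1}(df_m)_x+O(t^m)$$

lies in $\mathcal O$. So $(df_m)_x$ is tangent to $\mathcal O$, and $f_m$ satisfies (12). By Lemma 5, $m=2$ and $f_2(x)=xCx$.

Apply the linear map $(y,z)\mapsto(y+Cz,z)$. It sends the graph of $Z$ to the graph of $Z(1+CZ)^{-1}$, and it preserves the type of every tangent space. The new submanifold consists of matrices $x+O(|x|^3)$. Its function $f$ has no term of degree two, so it vanishes by the preceding paragraph. Hence the new submanifold is an open part of $\mathcal T$. ∎
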